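\documentclass[english,conference,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\Wa}{\hat{W}_{a}}
\newcommand{\Wc}{\hat{W}_{c}}
\newcommand{\Ea}{\tilde{W}_{a}}
\newcommand{\Ec}{\tilde{W}_{c}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\Gb}{\overline{G}}

\begin{document}

\title{Lower bounds for concurrent learning-based approximate optimal
regulation under its sufficient gain conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kamalapurkar, Walters, and Dixon replaced persistence of excitation in
online approximate optimal regulation with a rank condition at sampled
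points, and gave gain conditions for ultimate boundedness. This paper
shows that, for large bases, these hypotheses suppress the controller.
Consider any plant in their class and any $L$ basis functions that
represent the value function exactly or within an explicit tolerance.
Along every solution that meets the hypotheses and keeps the state in the
approximation domain, the control's share of the rate of change of the
basis at the sampled points has limit inferior at most $20/L$. The order
$1/L$ is attained. Hence, for $L>20$, no such solution exists for a
driftless plant. For a basis of any accuracy, the ultimate relative error
of the actor and critic weights is at least $1-8(1+\kappa)/L$, where
$\kappa$ is a ratio of drift to control authority. With an exact model
and basis, arbitrary accuracy is recovered locally by gains that violate
the conditions.
\end{abstract}

\section{Introduction}

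Online actor-critic methods approximate the solution of an optimal
control problem by adjusting two sets of weights to reduce the Bellman
error (BE). Early continuous-time designs required persistence of
excitation \cite{VL,Bhasin}. Building on concurrent learning \cite{CJ},
Kamalapurkar, Walters, and Dixon \cite{KWD} used an identified model to
evaluate the BE at points away from the trajectory. Under a rank condition
on those points and a set of gain conditions, their main theorem states
that the state and the weight errors are uniformly ultimately bounded
(UUB). The technique has since been developed for regulation, tracking,
local approximation, and safety (cf.\ \cite{KWD16,Tracking,StaF,Safe}).

A UUB result establishes approximate optimality only if the ultimate
bound is small. The usual expectation is that a richer basis and suitable
gains make it so. Since a Lyapunov analysis gives only an upper bound, it
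does not reveal whether the expectation is met by the actual solutions.

Several related difficulties are known. Leakage terms bias the parameter
estimates in adaptive control \cite{IS}. A gap in the stability argument
for a different actor-critic design is identified in \cite{Osinenko}, and
numerical conditioning problems of continuous-time methods are documented
in \cite{WS}. A zero BE can correspond to a destabilizing policy
\cite{You}, and a BE minimizer over an inexact basis can induce a poor
policy \cite{LY}. None of these results bounds from below the error
that remains when the hypotheses of \cite{KWD} hold, and no such bound
appears to be available.

In this paper, such bounds are established for nonlinear plants,
uniformly over the choice of the sampled points and of the gains that meet
the conditions. The development rests on a mismatch between two
constants. The gain conditions compare the smallest eigenvalue of an
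$L\times L$ regressor matrix, which is at most $1/L$ times its trace, with
a coupling constant that carries no such factor. As $L$ grows, they can be
met only if the drift dominates the control, or if the leakage dominates
the actor update.

Large leakage alone does not make the actor small, because the critic may
be large and can then cancel the leakage through a cross term in the actor
update. This possibility is excluded using an auxiliary function with a
logarithmic singularity at zero actor weight. For an exact or sufficiently
accurate basis, the result is a bound of $20/L$ on the limit inferior of
the control share (Theorem \ref{thm:main}). A lower bound on the weight
errors holds for a basis of any accuracy and under a weaker gain
condition (Theorem \ref{thm:weights}). An example shows that the order
$1/L$ is sharp (Theorem \ref{thm:sharp}).

The results concern gains that satisfy the sufficient conditions, and they
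are compatible with boundedness of the errors. Conditions of a similar
form occur in later work (cf.\ \cite[eq.~(22)]{StaF}) with other bases and
normalizations. Those variants are not analyzed here.

\section{Problem Formulation}

The setting is that of \cite{KWD}. The plant is
\[
\dot{x}=f(x)+g(x)u,\qquad f(x)=Y(x)\theta^{*},
\]
where $x\in\mathbb{R}^{n}$, $Y$ and $g$ are locally Lipschitz, and
$f(0)=0$. The running cost is $x^{T}Qx+u^{T}Ru$ with $Q,R\succ0$, and the
optimal value function and policy are $V^{*}$ and $u^{*}$. On a compact
neighborhood $\chi$ of the origin, $V^{*}=W^{*T}\sigma+\epsilon$, where
$\sigma$ is a vector of $L$ continuously differentiable functions with
Jacobian $\sigma'$. The ideal weights satisfy
$0<w^{*}\triangleq\nm{W^{*}}\leq\Wb$ for a known constant $\Wb$. Vector
norms are Euclidean and matrix norms are induced. Let
\begin{gather*}
G\triangleq\sigma'gR^{-1}g^{T}\sigma'^{T},\\
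\Delta\triangleq W^{*T}\sigma'f-\tfrac{1}{4}W^{*T}GW^{*}+x^{T}Qx.
\end{gather*}
Thus $\Delta$ is the BE of the ideal weights. The basis is called exact if
$\epsilon=0$, in which case $\Delta=0$ on $\chi$.

The controller is $\hat{u}=-\frac{1}{2}R^{-1}g^{T}\sigma'^{T}\Wa$. Let
$x_{1},\dots,x_{N}\in\chi$ be the sampled points, let $x_{0}$ be the
current state, and let a subscript $i$ denote evaluation at $x_{i}$. Given
a parameter estimate $\hat{\theta}$, define
\begin{gather*}
\omega_{i}\triangleq\sigma_{i}'Y_{i}\hat{\theta}-\tfrac{1}{2}G_{i}\Wa,\qquad
\rho_{i}\triangleq1+\nu\omega_{i}^{T}\Gamma\omega_{i},\\
\hat{\delta}_{i}\triangleq\omega_{i}^{T}\Wc+x_{i}^{T}Qx_{i}
+\tfrac{1}{4}\Wa^{T}G_{i}\Wa.
\end{gather*}
With $\alpha_{0}\triangleq\eta_{c1}/\rho_{0}$,
$\alpha_{i}\triangleq\eta_{c2}/(N\rho_{i})$ for $i\geq1$, and
\[
a\triangleq\eta_{a1}+\eta_{a2},\qquad
H(v)\triangleq\frac{1}{4}\sum_{i=0}^{N}\alpha_{i}(\omega_{i}^{T}v)G_{i},
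\]
the update laws of \cite{KWD} read
\begin{align}
\dot{\hat{W}}_{c} & =-\Gamma\sum_{i=0}^{N}\alpha_{i}\omega_{i}\hat{\delta}_{i},
\label{eq:critic}\\
\dot{\Gamma} & =\iota\left(\beta\Gamma
-\alpha_{0}\Gamma\omega_{0}\omega_{0}^{T}\Gamma\right),\label{eq:Gamma}\\
\dot{\hat{W}}_{a} & =-a\Wa+\eta_{a1}\Wc+H(\Wc)\Wa.\label{eq:actor}
\end{align}
All gains are positive. The factor $\iota$ is the indicator of
$\nm{\Gamma}\leq\overline{\Gamma}$. Solutions are understood in the sense
of Filippov, so that $\iota\in[0,1]$ and
$\nm{\Gamma}\leq\overline{\Gamma}$.

\begin{assumption}
\label{ass:sol}The solution is defined on $[0,\infty)$, $x(t)\in\chi$ and
$\Gamma(t)\succeq\underline{\Gamma}I\succ0$ for all $t$, and
$\hat{\theta}(t)$ is continuous and converges to $\theta^{*}$.
\end{assumption}
In \cite{KWD}, confinement to $\chi$ is part of the conclusion, the bound
on $\Gamma$ is used to bound the normalized regressor, and convergence of
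$\hat{\theta}$ is supplied by the identifier.
\begin{assumption}
\label{ass:rank}There is a constant $\underline{c}>0$ such that
$\frac{1}{N}\sum_{i=1}^{N}\omega_{i}\omega_{i}^{T}/\rho_{i}
\succeq\underline{c}I$ for all $t$.
\end{assumption}
Let $\Gb\triangleq\frac{1}{N}\sum_{i=1}^{N}\nm{G_{i}}$. It is assumed that
$\Gb>0$, since otherwise the control vanishes at every sampled point.
Define
\[
C\triangleq\eta_{c2}\underline{c},\qquad
\vartheta\triangleq\frac{\eta_{c1}\sup_{\chi}\nm{G}+\eta_{c2}\Gb}
{8\sqrt{\nu\underline{\Gamma}}}.
\]
\begin{assumption}
\label{ass:gain}For some $\zeta>0$,
\[
\eta_{a2}+\frac{\eta_{a1}}{2}>\vartheta\Wb\Big(1+\frac{1}{2\zeta}\Big),
\qquad2C>\zeta\vartheta\Wb+\eta_{a1}.
\]
\end{assumption}
The gain conditions of \cite[Theorem 1]{KWD} imply Assumption
\ref{ass:gain} with $\zeta=\zeta_{2}$. Indeed, their constant
$\vartheta_{7}$ is at least $\vartheta$, and the terms omitted here are
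nonnegative. Eliminating $\zeta$ gives $\eta_{a1}<2C$ and
\begin{equation}
a>s+\frac{\eta_{a1}}{2}+\frac{s^{2}}{4C-2\eta_{a1}}\label{eq:gain}
\end{equation}
for $s=\vartheta\Wb$. In terms of $\tau\triangleq s/(2C)$ and
$y\triangleq\eta_{a1}/(2C)\in(0,1)$, inequality (\ref{eq:gain}) is
\begin{equation}
\frac{a}{C}>2\tau+y+\frac{\tau^{2}}{1-y}.\label{eq:gain2}
\end{equation}

The objective is to determine how much control can be applied under these
assumptions. The effect of the controller is measured by the control share
\[
\Lambda(t)\triangleq\frac{\sum_{i=1}^{N}\nm{\sigma_{i}'g_{i}\hat{u}_{i}}}
{\sum_{i=1}^{N}\nm{\sigma_{i}'(f_{i}+g_{i}\hat{u}_{i})}},
\]
which compares the contribution of the control to $\dot{\sigma}$ with the
whole of $\dot{\sigma}$ at the sampled points.

\section{Weight Dynamics}

\subsection{Excitation and coupling}

Since $\rho_{i}\geq1+\nu\underline{\Gamma}\nm{\omega_{i}}^{2}$,
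\begin{equation}
\nm{\omega_{i}}/\rho_{i}\leq1/\big(2\sqrt{\nu\underline{\Gamma}}\big).
\label{eq:reg}
\end{equation}
Let $\Omega(t)\triangleq\frac{1}{N}\sum_{i=1}^{N}\nm{\omega_{i}}$. Taking
the trace in Assumption \ref{ass:rank} and using (\ref{eq:reg}) yields
$\Omega\geq2L\underline{c}\sqrt{\nu\underline{\Gamma}}$. Hence, for all $t$,
\begin{equation}
\frac{C}{\vartheta}\leq\frac{8\underline{c}\sqrt{\nu\underline{\Gamma}}}{\Gb}
\leq\frac{4\Omega(t)}{L\Gb}.\label{eq:trace}
\end{equation}

Inequality (\ref{eq:reg}) also gives $\nm{H(v)}\leq\vartheta\nm{v}$. A
refinement is needed in the following. If a symmetric matrix $S$ has at
most one positive and at most one negative eigenvalue, then
$|\operatorname{tr}(G_{i}S)|\leq\nm{G_{i}}\nm{S}$, because
$G_{i}\succeq0$ and the two eigenvalues contribute with opposite signs.
For every such $S$,
\begin{equation}
|\operatorname{tr}(H(v)S)|\leq\vartheta\nm{v}\nm{S}.\label{eq:H}
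\end{equation}

Let $\Ec\triangleq W^{*}-\Wc$, $\Ea\triangleq W^{*}-\Wa$, and
$\tilde{\theta}\triangleq\theta^{*}-\hat{\theta}$. Direct substitution
gives
\[
\hat{\delta}_{i}=-\omega_{i}^{T}\Ec+\tfrac{1}{4}\Ea^{T}G_{i}\Ea
+\Delta_{i}-W^{*T}\sigma_{i}'Y_{i}\tilde{\theta}.
\]
As in \cite{KWD}, let $V_{c}\triangleq\frac{1}{2}\Ec^{T}\Gamma^{-1}\Ec$.
By (\ref{eq:Gamma}), the variation of $\Gamma$ adds at most
$\frac{1}{2}\alpha_{0}(\omega_{0}^{T}\Ec)^{2}$ to $\dot{V}_{c}$, and this
is absorbed by the term $-\alpha_{0}(\omega_{0}^{T}\Ec)^{2}$ from
(\ref{eq:critic}). Furthermore,
$\sum_{i=0}^{N}\alpha_{i}\nm{\omega_{i}}\leq4\vartheta/\Gb$ by
(\ref{eq:reg}) and $\Gb\leq\sup_{\chi}\nm{G}$. Under Assumptions
\ref{ass:sol} and \ref{ass:rank}, it follows that
\begin{multline}
\dot{V}_{c}\leq-C\nm{\Ec}^{2}+\Ea^{T}H(\Ec)\Ea\\
+\frac{4\vartheta}{\Gb}\sup_{\chi}
\big|\Delta-W^{*T}\sigma'Y\tilde{\theta}\big|\,\nm{\Ec}.\label{eq:Vc}
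\end{multline}

The weight part of the Lyapunov function in \cite{KWD} is
$V_{w}\triangleq V_{c}+\frac{1}{2}\nm{\Ea}^{2}$. In its derivative, the
terms containing $H(\Ec)$ sum to $\Ea^{T}H(\Ec)W^{*}$. Thus, if $\Delta=0$
and $\tilde{\theta}=0$, then with $s^{*}\triangleq\vartheta w^{*}$,
\begin{multline}
\dot{V}_{w}\leq-C\nm{\Ec}^{2}+(s^{*}+\eta_{a1})\nm{\Ec}\nm{\Ea}\\
-(a-s^{*})\nm{\Ea}^{2}+(s^{*}+\eta_{a2})w^{*}\nm{\Ea}.\label{eq:Vw}
\end{multline}

\subsection{An auxiliary function}

To show that the actor weights approach zero, the quadratic actor term in
$V_{w}$ is replaced by a function that tends to $-\infty$ there. Let
$z^{*}\triangleq W^{*}/w^{*}$. For $z\in\mathbb{R}^{L}\setminus\{0\}$, let
$r\triangleq\nm{z}$, $\gamma\triangleq z^{T}z^{*}/r$, and
$\gamma_{+}\triangleq\max(\gamma,0)$. Define
\[
\psi(z)\triangleq\begin{cases}
\log r, & r\leq2\gamma,\\
\log r+\frac{1}{2}r^{2}-2r\gamma+2\gamma_{+}^{2}, & r>2\gamma.
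\end{cases}
\]
The first case is the ball $\nm{z-z^{*}}\leq1$. For $\gamma>0$, the term
added in the second case equals $\frac{1}{2}(r-2\gamma)^{2}$. Hence $\psi$
is continuously differentiable, and $\psi\geq\log r$. Let
\begin{gather*}
p\triangleq\nabla\psi(z),\qquad q\triangleq\max(1,\nm{z-z^{*}}^{2}),\\
P\triangleq\tfrac{1}{2}(pz^{T}+zp^{T}),\qquad
S\triangleq(z^{*}-z)(z^{*}-z)^{T}-P,
\end{gather*}
where $p$ is a column vector.

\begin{lem}
\label{lem:psi}Each of $P$ and $S$ has at most one positive and at most
one negative eigenvalue, $\nm{S}\leq1$, and $p^{T}z=q$. If $\tau>0$,
$y\in(0,1)$, and $\tau r\geq5$, then
\begin{multline}
(\tau+y\nm{p})^{2}+2y\,p^{T}z^{*}+2\tau\nm{P}\\
\leq q\Big(2\tau+y+\frac{\tau^{2}}{1-y}\Big).\label{eq:key}
\end{multline}
\end{lem}
\begin{IEEEproof}
Write $z^{*}=\gamma e_{1}+de_{2}$, where $e_{1}=z/r$, $e_{2}$ is a unit
vector orthogonal to $e_{1}$, and $d=\sqrt{1-\gamma^{2}}$. If $d=0$, the
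terms in $e_{2}$ are absent. Since $\nabla\gamma=de_{2}/r$,
\[
rp=qe_{1}-Te_{2},
\]
where $T=0$ for $r\leq2\gamma$ and $T=2(r-2\gamma_{+})d\geq0$ otherwise.
In particular, $p^{T}z=q$. For $r>2\gamma$,
$(r-2\gamma_{+})^{2}\leq r(r-2\gamma)=q-1$. Hence, in both cases,
\begin{equation}
r^{2}\nm{p}^{2}=q^{2}+T^{2}\leq q^{2}+4(q-1).\label{eq:p}
\end{equation}
The only possibly nonzero eigenvalues of $P$ are
$\frac{1}{2}(q\pm\sqrt{q^{2}+T^{2}})$, so
\begin{equation}
\nm{P}\leq q+\frac{T^{2}}{4q}\leq q+\frac{q-1}{q}.\label{eq:P}
\end{equation}

For $r\leq2\gamma$, $S=(z^{*}-z)(z^{*}-z)^{T}-e_{1}e_{1}^{T}$ is a
difference of positive semidefinite matrices, each of rank and norm at
most one. For $r>2\gamma$, $S$ vanishes on the orthogonal complement of
$e_{1},e_{2}$, and in that basis
\[
S=\begin{bmatrix}-d^{2} & -|\gamma|d\\ -|\gamma|d & d^{2}\end{bmatrix},
\]
which has the eigenvalues $\pm d$. The claims about $S$ follow.

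To prove (\ref{eq:key}), let $\xi\triangleq\tau r\geq5$, and note that
$q\leq(1+r)^{2}$. Suppose first that $\tau\geq2$. Since
$1/(1-y)\geq1+y+y^{2}$, it suffices to compare the coefficients of $1$,
$y$, and $y^{2}$. By (\ref{eq:P}),
\[
\tau^{2}+2\tau\nm{P}\leq\tau^{2}+2\tau q+2\tau(q-1)\leq q(2\tau+\tau^{2}).
\]
Since $4(q-1)\leq q^{2}$, (\ref{eq:p}) gives
$\nm{p}\leq\sqrt{2}q/r\leq\sqrt{2}q\tau/5$. Therefore,
\[
2\tau\nm{p}+2p^{T}z^{*}\leq3\tau\nm{p}\leq q\tau^{2}.
\]
Using (\ref{eq:p}) again, along with $r\leq\xi/2$,
\[
r^{2}\nm{p}^{2}\leq q(q+4)\leq q\big((1+\xi/2)^{2}+4\big)\leq q\xi^{2},
\]
that is, $\nm{p}^{2}\leq q\tau^{2}$. These three inequalities give
(\ref{eq:key}).

Suppose now that $\tau<2$. Then $r>5/2>2\gamma$, and
$p+2z^{*}-z=(e_{1}+4\gamma_{+}de_{2})/r$. Consequently,
\[
\nm{p}^{2}+2p^{T}z^{*}-q=\frac{q-4\gamma_{+}dT}{r^{2}}
\leq\Big(1+\frac{1}{r}\Big)^{2}\leq2.
\]
The Cauchy-Schwarz inequality gives
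$(\tau+y\nm{p})^{2}\leq\tau^{2}/(1-y)+y\nm{p}^{2}$. Using (\ref{eq:P}),
the left side of (\ref{eq:key}) minus the right side is at most
\[
2y+2\tau-\frac{(q-1)\tau^{2}}{1-y}\leq2y+4-(q-1)\tau^{2}(1+y).
\]
This is negative, because
$(q-1)\tau^{2}\geq r(r-2)\tau^{2}=\xi(\xi-2\tau)\geq5$.
\end{IEEEproof}

\section{Lower Bound Analysis}

\subsection{Control share}

The following tolerance is imposed on the basis.
\begin{assumption}
\label{ass:basis}$4\sup_{\chi}|\Delta|\leq\Gb w^{*}(\Wb-w^{*})$.
\end{assumption}
Assumption \ref{ass:basis} holds for every exact basis. If
$\Wb\geq2w^{*}$, it holds whenever $\sup_{\chi}|\Delta|$ is at most the
mean control cost $\frac{1}{4N}\sum_{i=1}^{N}W^{*T}G_{i}W^{*}$ of the
ideal weights. The central result is the following theorem.

\begin{thm}
\label{thm:main}Under Assumptions \ref{ass:sol}--\ref{ass:basis},
\begin{gather}
\liminf_{t\to\infty}\nm{\Wa(t)}\leq\frac{10C}{\vartheta}
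\leq\frac{80\underline{c}\sqrt{\nu\underline{\Gamma}}}{\Gb},
\label{eq:collapse}\\
\liminf_{t\to\infty}\Lambda(t)\leq\frac{20}{L}.\label{eq:share}
\end{gather}
\end{thm}
\begin{IEEEproof}
Since (\ref{eq:gain}) is strict, it also holds for some $s>\vartheta\Wb$.
Fix such an $s$, and define $\tau$ and $y$ as in (\ref{eq:gain2}). Suppose
that $\nm{\Wa}\geq10C/\vartheta$ for all large $t$. Let
$z\triangleq\Wa/w^{*}$ and $e\triangleq\nm{\Ec}/w^{*}$. For all large $t$,
$\tau r\geq5s/(\vartheta w^{*})\geq5$, and the function
\[
U\triangleq V_{c}/w^{*2}+\psi(z)
\]
is bounded below by $\log(5/\tau)$.

From (\ref{eq:actor}) and $p^{T}z=q$,
\begin{multline*}
\dot{\psi}=-aq+\eta_{a1}p^{T}\big(z^{*}-\Ec/w^{*}\big)\\
+\operatorname{tr}(H(W^{*})P)-\operatorname{tr}(H(\Ec)P).
\end{multline*}
Adding (\ref{eq:Vc}) divided by $w^{*2}$, and using Assumption
\ref{ass:basis} and $\tilde{\theta}\to0$, yields
\begin{align*}
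\dot{U}\leq{} & -Ce^{2}+\operatorname{tr}(H(\Ec)S)
+\big(\vartheta(\Wb-w^{*})+o(1)\big)e\\
 & -aq+\eta_{a1}p^{T}z^{*}+\eta_{a1}\nm{p}e+\operatorname{tr}(H(W^{*})P).
\end{align*}
By (\ref{eq:H}) and Lemma \ref{lem:psi}, the first trace is at most
$\vartheta w^{*}e$ and the second is at most $s\nm{P}$. Since
$\vartheta\Wb+o(1)\leq s$ for large $t$,
\[
\dot{U}\leq-Ce^{2}+(s+\eta_{a1}\nm{p})e+\eta_{a1}p^{T}z^{*}+s\nm{P}-aq.
\]
Maximizing over $e$ and applying (\ref{eq:key}),
\begin{align*}
\frac{\dot{U}}{C} & \leq(\tau+y\nm{p})^{2}+2y\,p^{T}z^{*}+2\tau\nm{P}
-\frac{a}{C}q\\
 & \leq-q\Big(\frac{a}{C}-2\tau-y-\frac{\tau^{2}}{1-y}\Big).
\end{align*}
By (\ref{eq:gain2}) and $q\geq1$, $\dot{U}$ is bounded above by a negative
constant for almost all large $t$. This contradicts the lower bound on
$U$. The first inequality in (\ref{eq:collapse}) follows, and the second
is part of (\ref{eq:trace}).

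Since (\ref{eq:trace}) holds at every time,
\begin{equation}
\liminf_{t\to\infty}\frac{\Gb\nm{\Wa}}{\Omega}\leq\frac{40}{L}.
\label{eq:ratio}
\end{equation}
Let $\Omega^{\circ}\triangleq\frac{1}{N}\sum_{i=1}^{N}
\nm{\sigma_{i}'(f_{i}+g_{i}\hat{u}_{i})}$. Then
$\Omega-\Omega^{\circ}\to0$, and $\Omega$ is bounded away from zero, so
(\ref{eq:ratio}) also holds with $\Omega^{\circ}$ in place of $\Omega$.
Finally, $\sigma_{i}'g_{i}\hat{u}_{i}=-\frac{1}{2}G_{i}\Wa$ implies
$\Lambda\leq\Gb\nm{\Wa}/(2\Omega^{\circ})$, which proves (\ref{eq:share}).
\end{IEEEproof}

\begin{rem}
Theorem \ref{thm:main} holds for all initial conditions, including
$\Wa(0)=\Wc(0)=W^{*}$. It describes a sequence of arbitrarily late times,
which is what a lower bound on an ultimate bound requires. If the actor
weights converge, it describes their limit. The proof is unchanged for
moving points $x_{i}(t)\in\chi$, provided $\Gb$ denotes the supremum over
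time of the mean of $\nm{G_{i}}$.
\end{rem}

When the drift is matched, as it is for every fully actuated plant, the
basis can be removed from the conclusion. For a policy $u$, let
$\nm{u}_{N}^{2}\triangleq\frac{1}{N}\sum_{i=1}^{N}u_{i}^{T}Ru_{i}$.

\begin{cor}
\label{cor:matched}Let $L>20$ and $f=gu_{f}$ on $\chi$. Under Assumptions
\ref{ass:sol}--\ref{ass:basis},
\begin{gather*}
\liminf_{t\to\infty}\nm{\hat{u}}_{N}\leq\frac{20}{L-20}\nm{u_{f}}_{N},\\
\limsup_{t\to\infty}\nm{\hat{u}-u^{*}}_{N}
\geq\nm{u^{*}}_{N}-\frac{20}{L-20}\nm{u_{f}}_{N}.
\end{gather*}
If $f=0$ and $L>20$, then Assumptions \ref{ass:sol}--\ref{ass:basis}
cannot hold together for any points, gains, and initial conditions.
\end{cor}
\begin{IEEEproof}
The identity $\nm{\sigma_{i}'g_{i}R^{-1/2}}^{2}=\nm{G_{i}}$ and the
Cauchy-Schwarz inequality give
\[
\nm{\hat{u}}_{N}\leq\tfrac{1}{2}\Gb^{1/2}\nm{\Wa},\qquad
\Omega^{\circ}\leq\Gb^{1/2}\nm{u_{f}+\hat{u}}_{N}.
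\]
By (\ref{eq:ratio}), along a sequence of times tending to infinity,
$\nm{\hat{u}}_{N}\leq(20/L+o(1))(\nm{u_{f}}_{N}+\nm{\hat{u}}_{N})$. Both
inequalities follow. If $f=0$, then $\Lambda=1$ for all large $t$, which
contradicts (\ref{eq:share}).
\end{IEEEproof}

Consider, for example, a fixed plant for which $\nm{u_{f}}$ is at most a
constant multiple of $\nm{u^{*}}$ on $\chi$. Under Assumptions
\ref{ass:sol}--\ref{ass:basis}, the ultimate relative policy error is at
least $1-O(1/L)$, uniformly over the bases, points, and gains. The
controller $u=0$ has relative error $1$.

\subsection{Weight errors}

The quadratic part of (\ref{eq:Vw}) is negative semidefinite if and only
if
\begin{equation}
4C(a-s^{*})\geq(s^{*}+\eta_{a1})^{2}.\label{eq:weak}
\end{equation}
Thus (\ref{eq:weak}) is required however Young's inequality is applied to
(\ref{eq:Vw}). It follows from (\ref{eq:gain}), $s^{*}\leq\vartheta\Wb$,
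and the Cauchy-Schwarz inequality. The next result needs only
(\ref{eq:weak}), and places no restriction on the accuracy of the basis.
Let
\[
\kappa\triangleq\frac{1}{\Gb w^{*}}\cdot\frac{1}{N}
\sum_{i=1}^{N}\nm{\sigma_{i}'f_{i}}.
\]

\begin{thm}
\label{thm:weights}If Assumptions \ref{ass:sol} and \ref{ass:rank} and
inequality (\ref{eq:weak}) hold, then
\[
\limsup_{t\to\infty}\frac{\max(\nm{\Ea},\nm{\Ec})}{\nm{W^{*}}}
\geq1-\frac{8(1+\kappa)}{L}.
\]
\end{thm}
\begin{IEEEproof}
Suppose that the left side is smaller than some $\varepsilon<1$, and let
$h\triangleq(1+\varepsilon)/(1-\varepsilon)$. For large $t$, $\nm{\Wa}$
and $\nm{\Wc}$ lie between $(1-\varepsilon)w^{*}$ and
$(1+\varepsilon)w^{*}$, and (\ref{eq:actor}) gives
\[
\frac{d}{dt}\log\nm{\Wa}\leq-a+h\eta_{a1}+(1+\varepsilon)s^{*}.
\]
The right side must be nonnegative. Hence $a-s^{*}\leq hb$, where
$b\triangleq\eta_{a1}+\varepsilon s^{*}/h$. By (\ref{eq:weak}),
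\[
4Chb\geq\big(b+s^{*}(1-\varepsilon/h)\big)^{2}
\geq4bs^{*}(1-\varepsilon/h).
\]
Since $1-\varepsilon/h=(1+\varepsilon^{2})/(1+\varepsilon)$,
\[
(1-\varepsilon)s^{*}\leq C\frac{(1+\varepsilon)^{2}}{1+\varepsilon^{2}}\leq2C.
\]
Since $\nm{\Wa}\leq2w^{*}$, $\Omega\leq(\kappa+1)\Gb w^{*}+o(1)$. Then
(\ref{eq:trace}) gives $1-\varepsilon\leq8(1+\kappa)/L$. The claim follows
by letting $\varepsilon$ decrease to the left side.
\end{IEEEproof}

\begin{rem}
The bounds in terms of $L$ are informative only for large bases, but a
loss also occurs for $L=1$. Consider the known plant $\dot{x}=u$ with
$Q=R=1$ and $\sigma=x^{2}$, so that $W^{*}=1$. The policy $u=-wx$ with
$w>0$ costs $J(w)=(1+w^{2})/(2w)$ times the optimum. With
$M\triangleq\sum_{i=0}^{N}\alpha_{i}\omega_{i}^{2}\geq C$, the update laws
are
\begin{gather*}
\dot{\hat{W}}_{c}=-\Gamma M\big(\Wc-J(\Wa)\big),\\
\dot{\hat{W}}_{a}=-a\Wa+(\eta_{a1}-M/2)\Wc.
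\end{gather*}
Suppose that Assumptions \ref{ass:sol}--\ref{ass:gain} hold and that
$\Wa\to w>0$. Then $\Wc\to J(w)$ and $aw\leq(\eta_{a1}-C/2)J(w)$.
Inequality (\ref{eq:trace}) gives $\tau\geq1/(4w)$, so (\ref{eq:gain2})
implies
\[
\frac{w}{2}+\frac{w^{2}}{4}<y-\frac{1}{4}-\frac{1}{16(1-y)}\leq\frac{1}{4}.
\]
Hence $w<\sqrt{2}-1$, and the limiting policy costs more than $\sqrt{2}$
times the optimum.
\end{rem}

\subsection{Linear plants}

For linear plants, the conclusion about arbitrarily late times can be
carried back to all times. Let $f=Ax$ and $g=B$ with $(A,B)$
stabilizable, and let $Y(x)\hat{\theta}=\hat{A}x$. Let $\sigma$ consist of
the $L=n(n+1)/2$ quadratic monomials, with the mixed ones multiplied by
$\sqrt{2}$. This basis is exact. Write $\Wa^{T}\sigma=x^{T}\Pi x$ with
$\Pi$ symmetric, and let
\[
D\triangleq BR^{-1}B^{T},\qquad A_{c}(t)\triangleq\hat{A}(t)-D\Pi(t).
\]
Let $d_{A}$ be the distance from $A$ to the set of Hurwitz matrices.

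\begin{cor}
\label{cor:linear}For this plant and basis, Assumptions \ref{ass:sol} and
\ref{ass:rank} imply that the number of eigenvalues of $A_{c}(t)$ in the
open left half-plane is constant. If, in addition, Assumption
\ref{ass:gain} holds, $d_{A}>0$, and $L>40(1+\nm{A}/d_{A})$, then
$A_{c}(t)$ is not Hurwitz at any time.
\end{cor}
\begin{IEEEproof}
The first claim uses the classical singularity of the Lyapunov operator on
the stability boundary. If $A_{c}^{T}v=j\mu v$ for a real $\mu$ and a
complex $v\neq0$, then $X=\operatorname{Re}(v\bar{v}^{T})\neq0$ satisfies
$A_{c}^{T}X+XA_{c}=0$. The weight vector of $x^{T}Xx$ is then orthogonal
to every $\omega_{i}$, which contradicts Assumption \ref{ass:rank}. Thus
no eigenvalue of $A_{c}(t)$ meets the imaginary axis, and the claim
follows by continuity.

For the second claim, note that $\nm{\Pi}\leq\nm{\Wa}$ and that
$\nm{\sigma'(x)v}^{2}=2\nm{x}^{2}\nm{v}^{2}+2(x^{T}v)^{2}$ for real $v$.
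Hence $\nm{G_{i}}\geq2\nm{D}\nm{x_{i}}^{2}$ and
$\nm{\omega_{i}}\leq2\nm{A_{c}}\nm{x_{i}}^{2}$. By (\ref{eq:ratio}),
$\liminf\nm{D\Pi}/\nm{A_{c}}\leq40/L$. Since $\hat{A}\to A$,
\[
\liminf_{t\to\infty}\nm{A_{c}-A}\leq\frac{40\nm{A}}{L-40}<d_{A}.
\]
Therefore $A_{c}$ is not Hurwitz at some time, and hence at all times.
\end{IEEEproof}

With a known model, the first claim shows that the rank condition allows
a stabilizing policy to be reached only from a stabilizing initial policy,
the requirement familiar from policy iteration \cite{Kleinman}. The second
claim applies, for example, to $\dot{x}=x+u$ with $n\geq13$. For that
known plant, no solution that starts from a stabilizing policy satisfies
Assumptions \ref{ass:sol}--\ref{ass:gain}.

\section{Sharpness}

\subsection{Attainment of the bound}

\begin{thm}
\label{thm:sharp}For every $L\geq2$ and $\varepsilon\in(0,1]$, there exist
a linear plant, an exact basis of $L$ functions, sampled points, and gains
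with the following property. Every solution with $x(0)\in\chi$,
$\hat{\theta}\equiv\theta^{*}$, $\Gamma(0)=I$, and
$\Wa(0)=\Wc(0)=W^{*}$ satisfies Assumptions
\ref{ass:sol}--\ref{ass:basis}, and for all $t$,
\[
\max(\nm{\Ea},\nm{\Ec})\leq\varepsilon\nm{W^{*}},\qquad
\Lambda(t)\geq\frac{\varepsilon}{100L}.
\]
\end{thm}
\begin{IEEEproof}
Let $n=2(L-1)$ and $\lambda=50(L-1)/\varepsilon$. Consider
$\dot{x}=-\lambda x+u$ with $R=I$ and $Q=(1+2\lambda)I$, for which
$V^{*}=\nm{x}^{2}$. Let $b_{1},\dots,b_{n}\in\mathbb{R}^{L}$ be the
vectors whose first entry is $1$ and which have exactly one other nonzero
entry, equal to $\pm1$. Let $\sigma(x)=\sum_{i}(x^{(i)})^{2}b_{i}$, where
$x^{(i)}$ is the $i$th coordinate of $x$. Then $W^{*}=[1,0,\dots,0]^{T}$.
Take $\Wb=1$, let $\chi$ be the unit ball, and let the sampled points be
the $n$ coordinate unit vectors. With $k_{i}\triangleq b_{i}^{T}\Wa$,
\[
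\hat{u}^{(i)}=-k_{i}x^{(i)},\quad G_{i}=4b_{i}b_{i}^{T},\quad
\omega_{i}=-2(\lambda+k_{i})b_{i},
\]
and $\Gb=8$. Select $\overline{\Gamma}=1$, $\underline{\Gamma}=\frac{1}{2}$,
$\nu=1/(8\lambda^{2})$, and $\eta_{c2}=1$.

Consider an initial time interval on which every $k_{i}\in[0,2]$. On this
interval $\nm{x(t)}\leq e^{-\lambda t}$, and $\nm{\omega_{0}}$ is at most
a fixed multiple of $\nm{x}^{2}$. By (\ref{eq:Gamma}),
$I\preceq\Gamma^{-1}\preceq(1+\eta_{c1}\int\nm{\omega_{0}}^{2}dt)I\preceq2I$
for small $\eta_{c1}$. Since $\rho_{i}\leq1+(1+k_{i}/\lambda)^{2}$,
\[
\frac{1}{n}\sum_{i=1}^{n}\frac{\omega_{i}\omega_{i}^{T}}{\rho_{i}}
\succeq\frac{2\lambda^{2}}{n}\sum_{i=1}^{n}b_{i}b_{i}^{T}
\succeq\frac{2\lambda^{2}}{L-1}I.
\]
Thus $C=\underline{c}=100\lambda/\varepsilon$ can be used. For small
$\eta_{c1}$, $\vartheta\leq5\lambda=\varepsilon C/20$. Select
$\eta_{a1}=C$ and $\eta_{a2}=\varepsilon C/20$. Then Assumption
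\ref{ass:gain} holds with $\zeta=1$.

Let $E^{2}\triangleq\nm{\Ea}^{2}+\nm{\Ec}^{2}$, so that
$\frac{1}{2}E^{2}\leq V_{w}\leq E^{2}$. Inequality (\ref{eq:Vw}) gives
\[
\dot{V}_{w}\leq-0.4CE^{2}+0.1\varepsilon CE,
\]
which is negative for $E>\varepsilon/4$. Hence
$V_{w}\leq\varepsilon^{2}/16$, $E^{2}\leq\varepsilon^{2}/8$, and
$|k_{i}-1|\leq\sqrt{2}E\leq\frac{1}{2}$. The interval is therefore
$[0,\infty)$. Finally,
\[
\Lambda=\frac{\sum_{i}k_{i}}{\sum_{i}(\lambda+k_{i})}
\geq\frac{1}{2\lambda+1}\geq\frac{\varepsilon}{100L},
\]
which completes the proof.
\end{IEEEproof}

\begin{rem}
For any given value of the constant $\overline{Z}$ in \cite{KWD}, and with
suprema taken over $\chi$, the example also meets the complete set of gain
conditions stated there. The terms omitted from Assumption \ref{ass:gain}
are proportional to $\eta_{c1}$ or to the free constant $\zeta_{1}$. The
two remaining conditions hold for small $\eta_{c1}$ and a large identifier
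gain.
\end{rem}

\subsection{Gains outside the conditions}

Assumption \ref{ass:gain} imposes the upper bound $\eta_{a1}<2C$. A
standard two-time-scale argument shows that the same update laws are
locally accurate for every $L$ once this bound is dropped.

\begin{prop}
\label{prop:fast}Suppose that the basis is exact,
$\hat{\theta}\equiv\theta^{*}$, and $\omega_{1},\dots,\omega_{N}$ span
$\mathbb{R}^{L}$ when $\Wa=W^{*}$. Fix $\Gamma(0)$ and all gains except
$\eta_{a1}$. For every $\varepsilon>0$ and all sufficiently large
$\eta_{a1}$, every solution with $(x,\Ea,\Ec)$ initially close enough to
zero satisfies Assumptions \ref{ass:sol} and \ref{ass:rank}, and
$\max(\nm{\Ea},\nm{\Ec})\leq2\varepsilon$ for all $t$.
\end{prop}
\begin{IEEEproof}
It suffices to consider small $\varepsilon$. Consider an initial interval
on which $x\in\chi$, $\nm{\Ec}\leq\varepsilon$, and
$\nm{\Wa-\Wc}\leq\varepsilon$. The constants below do not depend on
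$\varepsilon$ or $\eta_{a1}$. By (\ref{eq:Gamma}), for each unit vector
$v$, $v^{T}\Gamma^{-1}v$ cannot increase while it exceeds
$\eta_{c1}\sup\nm{\omega_{0}}^{2}/\beta$. Hence $\Gamma$ and $\Gamma^{-1}$
are bounded. The rank condition holds with a fixed $\underline{c}$ by
continuity.

Inequality (\ref{eq:Vc}) gives
$\dot{V}_{c}\leq-C\nm{\Ec}^{2}+4\vartheta\varepsilon^{2}\nm{\Ec}$, so
$\nm{\Ec}\leq K(\nm{\Ec(0)}+\varepsilon^{2})$ for a constant $K$. The
derivative of $\Wa-\Wc$ is $-\eta_{a1}(\Wa-\Wc)$ plus a bounded term, so
$\nm{\Wa-\Wc}$ exceeds its initial value by at most $K'/\eta_{a1}$. The
Hamilton-Jacobi-Bellman equation gives
\[
\dot{V}^{*}\leq-x^{T}Qx+\tfrac{1}{4}\Ea^{T}G\Ea
\leq-x^{T}Qx+\varepsilon^{2}\sup_{\chi}\nm{G}.
\]
For small $\varepsilon$, this keeps $x$ in a sublevel set of the positive
definite function $V^{*}$ in the interior of $\chi$. For small initial
errors and large $\eta_{a1}$, all three defining conditions of the
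interval hold with a margin. Hence the interval is $[0,\infty)$.
\end{IEEEproof}

\section{Conclusion}

The rank and gain conditions of \cite{KWD} are shown to restrict the
controller that can be learned. For an exact or sufficiently accurate
basis of $L$ functions, and along solutions that remain in the
approximation domain, the limit inferior of the control share is at most
$20/L$, and this order is attained. Under the same hypotheses, the UUB
conclusion therefore cannot be strengthened to near-optimality for large
bases, unless the drift exceeds the control authority by a factor of order
$L$. With an exact model and basis, a fast actor removes the restriction
locally. Whether a bound of order $1/L$ holds at all late times for
nonconvergent solutions is left open.

\end{document}
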